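\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}

\newcommand{\agr}{\mathsf{agr}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PESBA}{\textsc{PESBA}}

\title{A Short Proof for Public Event Scheduling with Busy Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the problem of placing public events on a timeline so that agents, each with her own preemptive jobs, can attend for the largest total time.
Li, Li, Li and Zhang (IJCAI 2024) proved that one event can be placed optimally in polynomial time, and that any number of events admit a polynomial time $\frac12$-approximation, even if the timeline is exponentially long.

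We first give a short proof of both statements.
Treating attendance as one more job, we obtain a formula for an agent's agreement from Hall's theorem.
The formula shows that the objective is submodular and that it is piecewise concave in the starting time of an event, so each greedy step reduces to binary search.
We then use the same formula to extend their randomized $(1-\frac1\eu)$-approximation, which holds in expectation, from polynomially bounded to arbitrary timelines.
We also show that any larger constant ratio is NP-hard to achieve when the numbers of agents and events are part of the input.
\end{abstract}

\section{Introduction}

A good time for a shared activity depends on how the participants can rearrange their own work.
Consider a laboratory that plans several training sessions.
One member needs three hours to finish a report by the evening, and another needs one hour for an experiment before noon.
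Neither is busy at any predetermined moment, yet neither can attend everything.
The organizer fixes the sessions, each member fits her work around them, and the organizer would like the total attendance to be as large as possible.

Li, Li, Li and Zhang~\cite{LLLZ24} introduced this problem under the name Public Event Scheduling with Busy Agents (\PESBA), and called the time that an agent can attend her \emph{agreement}.
They showed that the problem is NP-hard, and their main theorem is a $\frac12$-approximation in polynomial time.
The difficulty is that times are written in binary, so an algorithm cannot try every position of an event.

Their proof, the only one we know of, has three parts.
First, a matroid on the time slots shows that the agreement is submodular.
Second, the exchange property of this matroid lets them replace the events already placed by rigid jobs.
This turns a $\frac1\alpha$-approximation for one event into a $\frac1{\alpha+1}$-approximation in general.
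Third, they solve the one-event case exactly.
To do so, they combine a forward and a backward earliest-deadline-first schedule, prove the combination optimal, track how it changes as the event moves, and reduce to special ``core instances'' whose agreement functions they plot.
They ask for a simpler one-event algorithm, even at some cost in the ratio.

\subsection{Our Contributions}

We give a simpler algorithm and proof at no cost in the ratio.

\paragraph{Main Result 1 (Theorem~\ref{thm:main}).}
For an arbitrary timeline, greedy placement by binary search is a deterministic polynomial time $\frac12$-approximation for \PESBA, and it is optimal when there is one event.

\medskip
These guarantees are those of~\cite{LLLZ24}, and our contribution is the proof (Section~\ref{sec:greedy}).
Their conditional $\frac1{\alpha+1}$ theorem follows as well, since $\frac12\ge\frac1{\alpha+1}$ for all $\alpha\ge1$.
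The proof rests on one identity: if the events cover a set $X$ of slots, then an agent's agreement is
\[
\min_{K}\bigl(|X\cup W(K)|-p(K)\bigr),
\]
where $K$ ranges over the subsets of her jobs, $W(K)$ is the union of their intervals, and $p(K)$ is their total processing time.
As an event slides, every term is affine in its position until one of its ends meets an end of a job interval or of another event.
A minimum of affine functions is concave, so binary search finds the best position between two such meetings.

This argument works whether or not other events have been placed.
It therefore needs no reduction to the one-event case, no matroid, and no description of optimal job schedules.
Its only outside tools are Hall's theorem and integral maximum flow.

\paragraph{Main Result 2 (Theorems~\ref{thm:hardness} and~\ref{thm:random}).}
For an arbitrary timeline, \PESBA{} has a randomized polynomial time algorithm with expected ratio $1-\frac1\eu$.
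Any larger constant ratio is NP-hard to achieve when the numbers of agents and events are part of the input, even for unit events on a polynomially bounded timeline.

\medskip
In~\cite{LLLZ24}, the ratio $1-\frac1\eu$ is obtained only for polynomially bounded timelines, and a better general ratio or a lower bound is left open.
Our lower bound encodes maximum coverage and uses Feige's theorem~\cite{Fei98} (Section~\ref{sec:hardness}).
Our algorithm uses the identity above to keep only polynomially many positions per event, and then calls the algorithm of Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV11} (Section~\ref{sec:random}).
The proof of Main Result~1 uses neither of these sections.

\subsection{Other Related Works}

\paragraph{Preemptive Scheduling.}
Testing feasibility by a flow from jobs to time segments goes back to Horn~\cite{Hor74}, and~\cite{LLLZ24} evaluates the agreement by a minimum cost version of this network.
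Hall's theorem~\cite{Hal35} is a standard source of feasibility conditions in scheduling; see, e.g.,~\cite{BCD09}.
Our identity is also classical in substance: it is the rank formula for the dual of a transversal matroid~\cite{EF65}, which is what the scheduling matroid of~\cite{LLLZ24} is.
What we add is its use for positioning events.

\paragraph{Submodular Maximization.}
The plan of solving \PESBA{} through submodularity is due to~\cite{LLLZ24}.
Placing the events in a fixed order is the locally greedy algorithm of Fisher, Nemhauser and Wolsey~\cite{FNW78}, whose short analysis we reproduce.
Goundan and Schulz~\cite{GS07} analyze it with approximate oracles.
Section~\ref{sec:random} borrows two further devices: a geometric grid of time points, as used by Antoniadis, Garg, Kumar and Kumar~\cite{AGKK20} for energy minimization, and guessing one element to remove a small loss in the ratio, as used by Filmus and Ward~\cite{FW14}, among others.

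\section{Preliminaries}\label{sec:prelim}

For integers $a\le b$, we write $[a,b)$ for $\{a,\ldots,b-1\}$ and call $a$ and $b$ its \emph{endpoints}.
An instance of \PESBA{} has a timeline $T=[1,\tau+1)$ of $\tau$ slots, a set $A$ of $n$ agents, and a set $E=\{e_1,\ldots,e_m\}$ of events.
All numbers are positive integers written in binary.

Agent $i$ owns a job set $J_i$.
A job $j$ has a processing time $p_j$ and a \emph{job interval} $W_j=[r_j,d_j+1)\subseteq T$.
A \emph{job schedule} for agent $i$ gives each $j\in J_i$ exactly $p_j$ slots of $W_j$, not necessarily consecutive, and uses no slot twice.
A job set is \emph{feasible} if it has such a schedule, and every $J_i$ is assumed to be feasible.
For a job set $K$, let $p(K):=\sum_{j\in K}p_j$ and $W(K):=\bigcup_{j\in K}W_j$.

An event $e$ has a length $l(e)\le\tau$.
At a \emph{position} $t\in T_e:=\{1,\ldots,\tau+1-l(e)\}$, it covers $I(e,t):=[t,t+l(e))$.
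(A later start would cover only a subset of the slots of $T$ that the last position covers.)
An \emph{event schedule} chooses one position for every event.
As in~\cite{LLLZ24}, events may overlap, and a slot counts only once.

For $X\subseteq T$, the \emph{agreement} $\agr_i(X)$ is the largest number of slots of $X$ that a job schedule for agent $i$ leaves idle.
Let $F(X):=\sum_{i\in A}\agr_i(X)$.
By definition, $F$ is monotone and $F(\emptyset)=0$.
The \emph{value} of an event schedule is $F(X)$, where $X$ is the set of covered slots.
The task is to find an event schedule of maximum value $\OPT$, together with job schedules that attain its value.

We use Hall's theorem in the following form, obtained by applying it to $p_j$ copies of each job $j$.
Here the sets $W_j$ need not be intervals, and $p_j=0$ is allowed.

\begin{fact}[Hall~\cite{Hal35}]\label{fact:hall}
A job set $J$ is feasible if and only if $p(K)\le|W(K)|$ for every $K\subseteq J$.
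\end{fact}

Finally, let $B_0$ consist of $1$, $\tau+1$ and the endpoints of the job intervals of all agents.
If $X\subseteq T$ is given as a union of intervals, let $B_X$ consist of $B_0$ and the endpoints of these intervals.
The \emph{segments} of either set are the intervals $[a,b)$ between its consecutive points.
A segment of $B_0$ or $B_X$ lies either inside or outside each job interval, and a segment of $B_X$ also lies either inside or outside $X$.

\section{Hardness}\label{sec:hardness}

In this section, we bound the ratio that any efficient algorithm can reach.
The bound uses many agents, so it complements the NP-hardness for a single agent shown in~\cite{LLLZ24}.

\begin{theorem}\label{thm:hardness}
For every fixed $\varepsilon\in(0,\frac1\eu)$, it is NP-hard to distinguish instances of \PESBA{} with $\OPT=n$ from those with $\OPT\le(1-\frac1\eu+\varepsilon)n$, even if all events have unit length and $\tau$ is polynomially bounded.
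\end{theorem}

\begin{proof}
Let $S_1,\ldots,S_\tau$ be sets whose union has $n$ elements, and let $m\le\tau$.
Feige~\cite{Fei98} proved that it is NP-hard to distinguish the case where some $m$ sets cover all elements from the case where any $m$ sets cover at most $(1-\frac1\eu+\varepsilon)n$ elements.

Create $\tau$ slots, $m$ unit events, and an agent for each element $i$.
Let $Q_i:=\{t: i\in S_t\}$.
Agent $i$ has a unit job with interval $\{t\}$ for each $t\in T\setminus Q_i$.
If $|Q_i|\ge2$, she also has a job with interval $T$ and processing time $|Q_i|-1$.
Each of her job schedules leaves exactly one slot idle, and the possible idle slots are exactly those of $Q_i$.
Hence $\agr_i(X)$ is $1$ if $X$ meets $Q_i$ and $0$ otherwise, so $F(X)=|\bigcup_{t\in X}S_t|$.
Thus $\OPT$ is the largest number of elements covered by $m$ sets.
\end{proof}

\section{A Greedy Algorithm for Arbitrary T}\label{sec:greedy}

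This section contains the whole proof of the main theorem.

\begin{theorem}\label{thm:main}
For \PESBA{} with an arbitrary timeline, a deterministic polynomial time algorithm finds a solution of value at least $\frac12\OPT$.
If $|E|=1$, the solution is optimal.
\end{theorem}

\subsection{The Complete Algorithm}

The algorithm takes the events in any order and gives each its best position, keeping the earlier ones fixed.

\begin{algorithm}[H]
\caption{Greedy Placement}\label{alg:greedy}
\begin{algorithmic}[1]
\Require An instance of \PESBA.
\Ensure A position for each event and a job schedule for each agent.
\State $X_0\gets\emptyset$.
\For{$k=1,\ldots,m$}
\State Find $t_k\in T_{e_k}$ maximizing $F(X_{k-1}\cup I(e_k,t_k))$.\Comment{Lemma~\ref{lem:position}}
\State $X_k\gets X_{k-1}\cup I(e_k,t_k)$.
\EndFor
\State \Return $t_1,\ldots,t_m$ and job schedules attaining $F(X_m)$.\Comment{Lemma~\ref{lem:formula}}
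\end{algorithmic}
\end{algorithm}

The analysis has three steps, proved in Sections~\ref{sec:formula}--\ref{sec:position}.
The first is the formula for the agreement, and the other two follow from it.

\begin{lemma}\label{lem:formula}
For every agent $i$ and every $X\subseteq T$,
\begin{equation}\label{eq:formula}
\agr_i(X)=\min_{K\subseteq J_i}\bigl(|X\cup W(K)|-p(K)\bigr).
\end{equation}
If $X$ is given as a union of intervals, then $\agr_i(X)$ and a job schedule attaining it can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:submodular}
For all $X\subseteq Y\subseteq T$ and $O\subseteq T$, we have $F(Y\cup O)-F(Y)\le F(X\cup O)-F(X)$.
\end{lemma}

\begin{lemma}\label{lem:position}
Given an event $e$ and a union of intervals $X\subseteq T$, a position $t\in T_e$ maximizing $F(X\cup I(e,t))$ can be found in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
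Each $X_k$ is a union of $k$ intervals, so Algorithm~\ref{alg:greedy} runs in polynomial time by Lemmas~\ref{lem:formula} and~\ref{lem:position}.
If $m=1$, it is optimal by the choice of $t_1$.
In general, let $O_k$ be the interval covered by $e_k$ in an optimal schedule.
Add $O_1,\ldots,O_m$ to $X_m$ one at a time, and bound the $k$-th gain by Lemma~\ref{lem:submodular} with $X=X_{k-1}$.
Together with the choice of $t_k$, this gives
\begin{align*}
\OPT\le F(X_m\cup O_1\cup\dots\cup O_m)
&\le F(X_m)+\sum_{k=1}^m\bigl(F(X_{k-1}\cup O_k)-F(X_{k-1})\bigr)\\
&\le F(X_m)+\sum_{k=1}^m\bigl(F(X_k)-F(X_{k-1})\bigr)=2F(X_m).\qedhere
\end{align*}
\end{proof}

\subsection{A Formula for the Agreement Function}\label{sec:formula}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
For an integer $z\ge0$, let $j^*$ be an extra job with processing time $z$ that may use exactly the slots of $X$.
Then $\agr_i(X)\ge z$ if and only if $J_i\cup\{j^*\}$ is feasible.
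Apply Fact~\ref{fact:hall}.
The subsets without $j^*$ satisfy Hall's condition because $J_i$ is feasible.
For a subset $K\cup\{j^*\}$ with $K\subseteq J_i$, the condition reads $p(K)+z\le|X\cup W(K)|$.
The largest $z$ satisfying all these conditions is the right side of~\eqref{eq:formula}.

To test a given $z$, use the standard flow network.
The source has an arc of capacity $p_j$ to each $j\in J_i\cup\{j^*\}$, each job has an uncapacitated arc to each segment of $B_X$ that it may use, and each segment $\phi$ has an arc of capacity $|\phi|$ to the sink.
A schedule gives a flow of value $p(J_i)+z$.
Conversely, an integral flow of this value gives a schedule, by running the amounts sent to each segment one after another.
Binary search over $z\in\{0,\ldots,\tau\}$ thus finds $\agr_i(X)$, and deleting $j^*$ from the corresponding schedule leaves a job schedule attaining it.
\end{proof}

\subsection{Submodularity}\label{sec:submodular}

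\begin{proof}[Proof of Lemma~\ref{lem:submodular}]
Fix an agent $i$, and let $K$ and $L$ attain the minimum in~\eqref{eq:formula} for $X\cup O$ and for $Y$, respectively.
Put $P:=X\cup O\cup W(K)$ and $Q:=Y\cup W(L)$.
Then $P\cup Q=Y\cup O\cup W(K\cup L)$ and $P\cap Q\supseteq X\cup W(K\cap L)$.
By~\eqref{eq:formula},
\begin{align*}
\agr_i(X\cup O)+\agr_i(Y)&=|P|+|Q|-p(K)-p(L)\\
&=\bigl(|P\cup Q|-p(K\cup L)\bigr)+\bigl(|P\cap Q|-p(K\cap L)\bigr)\\
&\ge\agr_i(Y\cup O)+\agr_i(X).
\end{align*}
Summing over the agents proves the lemma.
\end{proof}

\subsection{Finding the Best Position}\label{sec:position}

\begin{proof}[Proof of Lemma~\ref{lem:position}]
Write $l:=l(e)$ and $g(t):=F(X\cup[t,t+l))$; we may assume $|T_e|\ge2$.
Call $t\in T_e$ \emph{critical} if $t\in B_X$ or $t+l\in B_X$.
There are at most $2|B_X|$ critical positions, and they include the first and the last position.
It therefore suffices to maximize $g$ on $\{u,\ldots,v\}$ for each pair $u<v$ of consecutive critical positions.

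Fix an agent $i$ and $K\subseteq J_i$, and let $Z:=X\cup W(K)$.
For $u\le t<v$, moving the event from $t$ to $t+1$ drops slot $t$ and adds slot $t+l$, so it changes $|Z\cup[t,t+l)|$ by
\[
\mathbf 1[t+l\notin Z]-\mathbf 1[t\notin Z].
\]
No position strictly between $u$ and $v$ is critical.
Hence each of $[u,v)$ and $[u+l,v+l)$ lies in a single segment of $B_X$, and so lies either inside or outside $Z$.
The change is thus the same for all these $t$, which means that $|Z\cup[t,t+l)|-p(K)$ is affine in $t$ on $\{u,\ldots,v\}$.

By~\eqref{eq:formula}, $g$ is a sum of minima of affine functions on $\{u,\ldots,v\}$.
It is therefore concave there; that is, $g(t+1)-g(t)$ is nonincreasing for $u\le t<v$.
Its maximum is at the first such $t$ with $g(t+1)\le g(t)$, or at $v$ if there is none.
Binary search finds this position with $O(\log\tau)$ evaluations of $g$, each of which takes polynomial time by Lemma~\ref{lem:formula}.
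\end{proof}

\paragraph{Example.}
Checking the critical positions alone would not be enough.
Let $\tau=20$, let $X=\emptyset$, and let one agent have two jobs with intervals $[1,11)$ and $[11,21)$, each of processing time $7$.
For an event of length $6$, the critical positions are $1,5,11,15$, and each has value $3$.
For $5\le t\le11$ we have $g(t)=\min\{3,11-t\}+\min\{3,t-5\}$, and the search finds $g(8)=6$.

\section{A Randomized Algorithm for Arbitrary T}\label{sec:random}

In this section, we use~\eqref{eq:formula} once more to reach the ratio in Theorem~\ref{thm:hardness}.

\begin{theorem}\label{thm:random}
For \PESBA{} with an arbitrary timeline, a randomized polynomial time algorithm finds a solution of expected value at least $(1-\frac1\eu)\OPT$.
\end{theorem}

\paragraph{Algorithmic Ideas.}
As in~\cite{LLLZ24}, we use the following result, which requires a ground set of polynomial size.

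\begin{fact}[Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV11}]\label{fact:ccpv}
Let $f$ be a monotone submodular function with $f(\emptyset)=0$, given by a value oracle, and let a matroid on the same ground set be given by an independence oracle.
A randomized polynomial time algorithm finds an independent set whose expected value is at least $1-\frac1\eu$ times the maximum of $f$ over independent sets.
\end{fact}

We shall round the positions to a small set.
Li et al.\ point out that a slight shift of an event can destroy an agent's agreement.
We avoid this by making each shift small compared with the covered part of the segment in which the event starts.
Throughout this section, segments are those of $B_0$.

\begin{observation}\label{obs:counts}
Let $X,Y\subseteq T$ and $0\le\lambda\le1$.
If $|Y\cap\phi|\ge\lambda|X\cap\phi|$ for every segment $\phi$, then $F(Y)\ge\lambda F(X)$.
\end{observation}

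\begin{proof}
The term of $K$ in~\eqref{eq:formula} equals $(|W(K)|-p(K))+|X\setminus W(K)|$.
The first summand is nonnegative by feasibility.
Since $T\setminus W(K)$ is a union of segments, $|Y\setminus W(K)|\ge\lambda|X\setminus W(K)|$.
So every term for $Y$ is at least $\lambda$ times the corresponding term for $X$.
\end{proof}

\begin{lemma}\label{lem:right}
There is an optimal event schedule with the following property: if an event starts at a slot $t$ of a segment $[a,b)$, then every slot of $[t,b)$ is covered.
\end{lemma}

\begin{proof}
Choose an optimal schedule with the largest sum of positions.
Suppose an event starts at $t\in[a,b)$, and $s$ is the first uncovered slot of $[t,b)$.
The events starting in $[t,s)$ are contained in $[t,s)$, and there is at least one.
Move all of them one slot to the right.
This affects only the slots of $[t,s+1)\subseteq[a,b)$, of which $s-t$ were covered.

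Any unmoved event meeting $[t,s)$ starts before $t$, so the unmoved events cover exactly a prefix $[t,w)$ of $[t,s)$, possibly empty.
The moved events covered $[w,s)$ and now cover $[w+1,s+1)$.
Hence at least $s-t$ slots of $[t,s+1)$ are still covered.
By Observation~\ref{obs:counts} with $\lambda=1$, the new schedule is optimal.
Its sum of positions is larger, a contradiction.
\end{proof}

\begin{lemma}\label{lem:grid}
In polynomial time, we can list sets $C_e\subseteq T_e$, $e\in E$, such that some event schedule with every $e$ positioned in $C_e$ has value at least $(1-\frac1{3m})\OPT$.
\end{lemma}

\begin{proof}
Let $\delta:=\frac1{3m^2}$, and let $G$ consist of the numbers $\lceil(1+\delta)^h\rceil$ for the integers $h\ge0$ with $(1+\delta)^h\le\tau$.
This set has size $O(1+m^2\log\tau)$.
For every integer $x$ with $1\le x\le\tau$, taking the largest $h$ with $(1+\delta)^h\le x$ gives a $y\in G$ with $0\le x-y\le\delta x$.
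Let $C_e$ consist of $\max T_e$ and all positions in $T_e$ of the form $b-y$ with $b\in B_0$ and $y\in G$.

Take the schedule of Lemma~\ref{lem:right}, and let $X$ be its set of covered slots.
For an event $e$ starting at $t$ in a segment $\phi=[a,b)$, choose $y\in G$ as above for $x=b-t$, and move $e$ to $t':=\min\{b-y,\max T_e\}$.
Then $t\le t'<b$ and $t'\in C_e$.
The slots that $e$ vacates lie in $[t,t')\subseteq\phi$.
Since $[t,b)\subseteq X$, their number is at most
\[
t'-t\le\delta(b-t)\le\delta|X\cap\phi|.
\]
After all $m$ events have moved, each segment $\phi$ has thus lost at most $m\delta|X\cap\phi|$ covered slots.
Apply Observation~\ref{obs:counts} with $\lambda=1-m\delta=1-\frac1{3m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $U:=\{(e,t):e\in E,\ t\in C_e\}$, and for $\cS\subseteq U$ let $\st(\cS):=\bigcup_{(e,t)\in\cS}I(e,t)$.
For each $(e,t)\in U$, do the following.
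Put $I:=I(e,t)$, and define $f(\cS):=F(I\cup\st(\cS))-F(I)$ on the pairs in $U$ belonging to the other events.
This function is monotone with $f(\emptyset)=0$, submodular by Lemma~\ref{lem:submodular}, and computable in polynomial time by Lemma~\ref{lem:formula}.
Apply Fact~\ref{fact:ccpv} with the partition matroid that allows at most one pair per event.
Add $(e,t)$ to the result, and place any missing events arbitrarily.
Finally, return the best of these $|U|$ event schedules, with job schedules from Lemma~\ref{lem:formula}.

Let $V$ be the value of the schedule in Lemma~\ref{lem:grid}.
Lemma~\ref{lem:submodular} with $X=\emptyset$ shows that $F$ is subadditive, so some event of this schedule covers an interval $I$ with $F(I)\ge V/m$.
In the run that fixes this event and its position, the other pairs of the schedule form an independent set with $f$-value $V-F(I)$.
The expected value of this run is therefore at least
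\[
F(I)+\Bigl(1-\frac1\eu\Bigr)\bigl(V-F(I)\bigr)
\ge\Bigl(1-\frac1\eu+\frac1{\eu m}\Bigr)\Bigl(1-\frac1{3m}\Bigr)\OPT
\ge\Bigl(1-\frac1\eu\Bigr)\OPT,
\]
where the last step uses $1-\frac1\eu+\frac1{\eu m}\le1$ and $\eu<3$.
\end{proof}

\section{Conclusion}

One application of Hall's theorem gives both the exact one-event algorithm and the $\frac12$-approximation for \PESBA{} on an arbitrary timeline.
The same formula also extends the expected ratio $1-\frac1\eu$ to such timelines, matching our hardness bound.

Two questions remain.
First, because of the binary searches, the number of arithmetic operations in Algorithm~\ref{alg:greedy} depends on $\log\tau$, and an equally short strongly polynomial algorithm would be of interest.
Second, our hardness bound uses many agents, and it leaves open whether a fixed number of agents admits an approximation scheme.

\end{document}
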